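# The Sample Complexity of Default Policies in Multitask Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask reinforcement learning agents often carry experience between tasks in a default policy. Existing guarantees for such policies grow with the number of states, even when the default is correct almost everywhere. We determine how much a default policy can help. The governing quantity is its *guesswork* $G$: the number of state-action pairs that it ranks ahead of the optimal action. With effective horizon $H$ and distribution mismatch coefficient $D$, a regularized algorithm finds an $\epsilon$-optimal policy from $\tilde O(DG(H^3/\epsilon^2+H^5/\epsilon))$ trajectories. This bound does not depend on the numbers of states or actions, even logarithmically, and no model of the task is assumed. The leading term is minimax optimal up to logarithmic factors. For every distribution of optimal actions, we also characterize the complexity of the hardest task family with that distribution. On this family, knowing the entire task distribution is essentially no better than knowing a ranking of the actions.

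## 1 INTRODUCTION

Regularized policy optimization (RPO) trains an agent to maximize reward while paying for departures from a *default policy*. In multitask learning, the default summarizes behavior that worked on earlier tasks (Teh et al., 2017; Galashov et al., 2019). The hope is that the agent will then need to learn only what is different about a new task.

Moskovitz et al. (2022) began the formal study of this idea by bounding the iteration complexity of KL-regularized policy gradient in terms of the default's error. Their bounds retain a factor $|\mathcal S|^2|\mathcal A|^2$. From an arbitrary initialization, even a perfect default improves on their uniform baseline by less than a factor of four. They note that the gains are small, and suggest that larger ones may require stronger or different structure in the task family. We ask quantitative versions of their two guiding questions, allowing any algorithm.

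***Q1:** How many samples can a given default policy save?*

***Q2:** How hard is a task family, given how often its tasks agree on the optimal action?*

The structure that they study turns out to be enough to remove the size of the problem from the sample complexity. Our contributions are as follows.

- We give an RPO algorithm whose sample complexity depends on the guesswork $G$ in place of $|\mathcal S||\mathcal A|$ (Theorem 4.1). With two actions, $G$ is the number of states at which the default is wrong. The learner is not told which states these are.
- We show that the leading terms, $DGH^3/\epsilon^2$ trajectories and $DGH^4/\epsilon^2$ transitions, are both optimal up to logarithms (Theorem 4.2).
- We prove upper and lower bounds for task families that match, up to logarithms and a constant factor in the failure probability, for every distribution of optimal actions at small $\epsilon$ (Theorem 5.1).

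## 2 REGULARIZED POLICY OPTIMIZATION

**Reinforcement learning.** A task is a finite MDP $M=(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ with rewards in $[0,1]$ and effective horizon $H=1/(1-\gamma)$. A policy $\pi$ has value $V^\pi(\rho)=\mathbb E_\pi\sum_t\gamma^tr(s_t,a_t)$ and visitation distribution $d^\pi_\rho(s)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s)$, where $s_0\sim\rho$. It is $\epsilon$-optimal if $V^\pi(\rho)\ge V^\star(\rho)-\epsilon$.

The learner does not know $P$ or $r$. It samples trajectories that begin from a restart distribution $\mu$ (Kakade and Langford, 2002). The *distribution mismatch coefficient* of $\pi$ is
$$D(\pi)=\|d^\pi_\rho/\mu\|_\infty ,\qquad\text{with } 0/0=0 .$$
Only the policy with which we compete needs a bounded coefficient.

**Default policies.** A default policy $\pi_0$ lists the actions at each state as $a_0(s),a_1(s),\dots$ in decreasing order of probability, with ties broken by a fixed rule. We call $a_0(s)$ the default action and often omit its argument. Any other action is a *deviation*. The rank of $a_j(s)$ is $R(s,a_j(s))=j$, and the *guesswork* of a deterministic policy $\pi$ is
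$$G(\pi)=\sum_{s\in\mathcal S}R(s,\pi(s)).$$
States at which $\pi$ takes the default action contribute nothing.

**Regularizer.** We use objectives of the form
$$(1-\gamma)V^\pi(\rho)-\mathbb E_\pi\sum_t\gamma^t\,b(s_t,a_t),\qquad b\ge0,\quad b(s,a_0)=0. \tag{2.1}$$
The total variation (TV) distance from $\pi(\cdot|s)$ to the point mass at $a_0$ is $\sum_{a\ne a_0}\pi(a|s)$. The penalty in (2.1) is therefore a weighted TV distance.

## 3 RELATED WORK

**Single-task learning.** Without a default, the minimax complexity under a generative model is $\tilde\Theta(|\mathcal S||\mathcal A|H^3/\epsilon^2)$ (Azar et al., 2013). The closest sharp result with a reference policy is due to Xie et al. (2021). In episodic MDPs, a reference with concentrability $C^\star\ge2$ yields complexity $\tilde\Theta(|\mathcal S|\min\{C^\star,|\mathcal A|\}H^3/\epsilon^2)$ for small $\epsilon$. Sharp offline bounds are also linear in $|\mathcal S|$ (Li et al., 2024).

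Golowich and Moitra (2022) replace $|\mathcal S||\mathcal A|$ by a count of misleading predictions. They need numerical predictions of $Q^\star$ that are optimistic at optimal actions, whereas a default policy carries no values. One could instead treat policies near the default as a policy class. However, general classes can require exponentially many samples in $H$ (Jia et al., 2023; Krishnamurthy et al., 2025), even with restarts and an optimal policy in the class (Li, 2026).

Several of our ingredients have precedents. Allowing deviations only at frequently observed states, and planning in the resulting semi-MDP, comes from safe policy improvement (Laroche et al., 2019; Sharma et al., 2024). The size-independent bounds of Sharma et al. concern safety relative to the behavior policy. Favoring one action at the expense of the others is studied by Even-Dar et al. (2008) and Lattimore (2015). We also use the total variance argument of Azar et al. (2013) and variance reduction in the style of Sidford et al. (2018). The main new step is Lemma B.5, which controls estimation error for all policies while leaving default actions unpenalized.

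**Multitask learning.** Our setting and the habit function of Section 5 come from Moskovitz et al. (2022). For bandits, Azizi et al. (2022) and Khodak et al. (2023) obtain gains when the tasks' optimal arms are few or have low entropy. Guesswork is a classical measure of uncertainty (Massey, 1994; Arikan, 1996). To our knowledge, it has not previously been shown to determine the complexity of a family of MDPs.

## 4 A SHARP THEORY FOR DEFAULT POLICIES

We first fix a task and a default. Proofs for this section are in Appendix B.

### 4.1 Rank Regularization

After each action, the learner stops the trajectory with probability $1-\gamma$. The last reward is called the *payoff*. Under policy $\pi$ and start distribution $\rho$, its mean is $(1-\gamma)V^\pi(\rho)$.

Given a set $\mathcal K$ of states, the *outcome* of a pair $z=(s,a)$ is generated by taking $a$ at $s$ and then taking default actions. The outcome is the next state of $\mathcal K$ that is visited, or the payoff if the trajectory stops first. Outcomes thus lie in $\mathcal X=\mathcal K\sqcup[0,1]$. A *value function* is a function on $\mathcal X$ that equals the identity on $[0,1]$.

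Given a batch size $n$ and parameters $\eta\in(0,1/8]$ and $\delta\in(0,1)$, set
$$T=\lceil\log_2(2H/\eta)\rceil,\quad L=\ln(30Tn/\delta),\quad N=1536H^3L,\quad h=\sum_{j=1}^{\min\{|\mathcal A|,n\}}\frac1j .$$
Let $\nu(a_j(s)|s)=1/(h(j+1))$ for $j<\min\{|\mathcal A|,n\}$, and let $\nu$ vanish on all other actions.

**Algorithm 1: Rank-regularized policy optimization**

1. Collect $2T+1$ batches of $n$ trajectories. Each trajectory starts at $s\sim\mu$, takes $a\sim\nu(\cdot|s)$, and then takes default actions until it stops.
2. Call the first batch the *pilot*. Let $c(s)$ count its trajectories that start at $s$, and put
$$w(s,a)=c(s)\nu(a|s),\qquad \mathcal Z=\{z:w(z)\ge N\},\qquad \mathcal K=\{s:(s,a_0)\in\mathcal Z\}.$$
For $z=(s,a)\in\mathcal Z$, let $m(z)$ be a quarter of the number of uses of $z$ in the pilot, rounded up. Set
$$b(s,a)=\frac{384L}{\eta\,w(s,a)}\mathbf 1(a\ne a_0).$$
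3. In each remaining batch, form the empirical distribution of the first $m(z)$ outcomes of each $z\in\mathcal Z$. This gives kernels $\hat P_k,\hat P'_k$ for $0\le k<T$. Return the policy $a_0$ if some batch has too few outcomes, or if some $\hat P'_k(\mathcal K|z)>1-1/(2H)$.
4. Let $f_0=0$ on $\mathcal X$ and $q_0=0$ on $\mathcal Z$. For $k=0,\dots,T-1$, let $f_{k+1}$ be the unique value function $f$ satisfying
$$f(s)=\max_{a:(s,a)\in\mathcal Z}\big[q_k+\hat P'_k(f-f_k)-b\big](s,a)\qquad(s\in\mathcal K),$$
and set $q_{k+1}=q_k+\hat P_k(f_{k+1}-f_k)$.
5. Return $\hat\pi(s)\in\arg\max_{a:(s,a)\in\mathcal Z}[q_T-b](s,a)$ on $\mathcal K$, and $\hat\pi(s)=a_0(s)$ elsewhere.

The penalty for a deviation grows linearly with its rank. The data are collected nonadaptively, and neither $\mu$ nor $\rho$ needs to be known. Each fixed point in step 4 solves a linear program with at most $n$ variables and $n$ constraints.

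### 4.2 Learning With a Default of Bounded Guesswork

**Theorem 4.1 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,H]$ and $G\ge1$, and let $\pi$ be any deterministic policy with $D(\pi)\le D$ and $G(\pi)\le G$. If $\eta=\epsilon/(8H)$ and*
$$n\ \ge\ C\,hL\,DG\left(\frac{H^3}{\epsilon^2}+\frac{H^5}{\epsilon}\right),$$
*then Algorithm 1 satisfies $V^{\hat\pi}(\rho)\ge V^\pi(\rho)-\epsilon$ with probability at least $1-\delta$.*

Since $h\le1+\ln n$, the logarithmic factors involve only $D,G,H,1/\epsilon$ and $1/\delta$. For $\epsilon\le H^{-2}$, the algorithm uses
$$\tilde O\!\left(\frac{DG}{(1-\gamma)^3\epsilon^2}\right)\text{ trajectories}\qquad\text{and}\qquad\tilde O\!\left(\frac{DG}{(1-\gamma)^4\epsilon^2}\right)\text{ transitions in expectation.}$$

The theorem applies directly to the $\alpha$-optimal defaults of Moskovitz et al. (2022).

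**Corollary 4.1.** *Let $\pi^\star$ be a deterministic optimal policy. If $d_{\rm TV}(\pi^\star(\cdot|s),\pi_0(\cdot|s))\le\alpha(s)<1$ for all $s$, then Theorem 4.1 holds for $\pi^\star$ with*
$$G=\max\Big\{1,\ \sum_s\Big\lfloor\frac{\alpha(s)}{1-\alpha(s)}\Big\rfloor\Big\}.$$
*If instead $\pi_0$ is deterministic and differs from $\pi^\star$ at $k\ge1$ states, it holds with $G=k(|\mathcal A|-1)$.*

The obstacle to Theorem 4.1 is the noise in default actions. Standard pessimism subtracts a confidence width at every state, and summing these widths produces a factor $|\mathcal S|$. Without them, the optimizer might steer toward regions where default actions look good by chance. We show that the penalty on a deviation, together with a variance term, pays for the noise in the whole stretch of default behavior that follows it. The proof uses a randomized stopping rule obtained from Brouwer's theorem. The algorithm never computes this rule.

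### 4.3 Optimality

**Theorem 4.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $D\ge24$, $\epsilon\le H/1024$ and $\log_2(HD)\le\min\{H,G\}$, and put*
$$n=\frac{c\,DGH^3}{\epsilon^2\log_2(HD)} .$$
*There is a set of two-action MDPs with common, known $\mu,\rho,\pi_0$, each having an optimal policy with $D(\pi^\star)\le D$ and $G(\pi^\star)\le G$, on which the following holds. Any learner limited to $n$ trajectories, or to $nH$ transitions, fails to return an $\epsilon$-optimal policy with probability greater than $1/3$ on some member. The learner may act adaptively and restart from either $\mu$ or $\rho$.*

For learners that restart only from $\mu$, Theorem 5.1 gives the trajectory lower bound without the logarithm or the restriction on $\log_2(HD)$.

Theorem 4.2 has two further consequences. First, a transition count proportional to $DG/\epsilon^2$ must scale as $H^4$, in contrast to the tabular $H^3$. Second, some coverage assumption is essential. If $G\le H$ and $2^G\ge24H$, the choice $D=2^G/H$ gives a lower bound exponential in $G$.

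## 5 MULTITASK LEARNING

A *task family* is a distribution over triples $(M,\mu,\pi^\star)$, where $\pi^\star$ is a deterministic optimal policy of $M$. The tasks share only $\mathcal S$, $\mathcal A$ and $\gamma$. The family's *habit function* is
$$\xi(s,a)=\Pr(\pi^\star(s)=a).$$
Take $\pi_0=\xi$ as the default and write $\xi_j(s)=\xi(s,a_j(s))$. The mean guesswork is
$$\Gamma(\xi)=\sum_s\sum_j j\,\xi_j(s)=\sum_s\sum_{\{a,a'\}}\min\{\xi(s,a),\xi(s,a')\},$$
where the last sum runs over unordered pairs of distinct actions. No other ranking has a smaller mean.

The habit function does not determine how optimal actions at different states are correlated. We therefore define $\Gamma_\delta(\xi)$ as the largest integer $t$ for which some random deterministic policy $\pi$ with marginals $\xi$ has $\Pr(G(\pi)\ge t)>\delta$. Proofs for this section are in Appendix C.

**Lemma 5.1.** *Always $\Gamma_\delta\le\Gamma/\delta$. If $\Gamma\ge|\mathcal A|$ and $\delta<1/5$, then also $\Gamma_\delta\ge\Gamma/2$.*

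**Theorem 5.1 (Complexity of a habit function).** *Fix any $\xi$ and $\delta\in(0,1/2)$ with $\Gamma_\delta(\xi)\ge1$. Let $H\ge2$, $D\ge4$ and $\epsilon\le H/32$.*

*(i) Consider any family with habit function $\xi$ and $D(\pi^\star)\le D$ almost surely. With default $\xi$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-2\delta$ using*
$$\tilde O\big(D\,\Gamma_\delta(\xi)\,(H^3/\epsilon^2+H^5/\epsilon)\big)\text{ trajectories.}$$

*(ii) Add two absorbing states at which all tasks agree. There is then a family with habit function $\xi$ and $D(\pi^\star)\le D$ on which every learner that draws at most*
$$\frac{D\,\Gamma_\delta(\xi)\,H^3}{8192\,\epsilon^2}$$
*trajectories from $\mu$ fails with probability at least $\delta/6$. This holds even if the learner knows the family, $\mu$ and $\rho$.*

The probabilities here include the draw of the task. Under the conditions of Lemma 5.1, with $\delta$ constant and $\epsilon\le H^{-2}$, both bounds have order $D\,\Gamma(\xi)H^3/\epsilon^2$ up to logarithms.

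It remains to obtain a ranking from earlier tasks. This is a self-organizing list problem, and the classical analysis of the move-to-front rule (McCabe, 1965; Rivest, 1976) carries over.

**Lemma 5.2 (Learning the default).** *Observe the optimal policies of $K\ge1$ independent tasks. After each task, move its optimal action at every state to the front of that state's list. For a fresh task, the guesswork with respect to the resulting lists satisfies*
$$\mathbb E\,G(\pi^\star)\le2\Gamma+(|\mathcal A|-1)\min\Big\{2\Gamma,\ \frac{|\operatorname{supp}\xi|}{K}\Big\}.$$

One solved task thus gives expected guesswork at most $2|\mathcal A|\Gamma$, whatever the number of states. Theorem 4.1 allows any comparator, so the same reasoning applies when a fixed approximate solver supplies the policies. In that case $\xi$ and $D$ refer to the solver's outputs, and its suboptimality adds to $\epsilon$.

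## 6 UNDERSTANDING THE LITERATURE

Moskovitz et al. (2022) propose the TV barycenter of the optimal policies, which is greedy with respect to $\xi$. It has the right default action but discards the rest of the ranking. Suppose, for example, that tasks split evenly between two actions at each of $k$ states and agree elsewhere. Then $\Gamma=k/2$, while the barycenter with unfavorable tie-breaking has mean guesswork $k(|\mathcal A|-1)/2$. Their softened barycenter retains the ranking. So does distillation that minimizes $\mathbb E\,\mathrm{KL}(\pi^\star,\pi_0)$, whose solution is $\xi$. Both therefore contain all the information that Algorithm 1 uses. We do not claim that KL-regularized gradient ascent exploits it at the same rate.

A useful default can also be further from $\pi^\star$ than the uniform policy is. Suppose it gives the optimal action probability $|\mathcal A|^{-2}$ and puts the rest on one wrong action. Its TV error exceeds that of the uniform policy at every state. Yet its guesswork is $|\mathcal S|$, compared with $|\mathcal S|(|\mathcal A|-1)/2$ on average for a random ranking.

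Finally, our upper bound is consistent with the lower bound of Xie et al. (2021). Their reference policy is uniform over several candidate actions at every bandit state, so its guesswork grows with $|\mathcal S|$.

## 7 DISCUSSION

Our results answer the two questions as follows.

***A1:** A default policy replaces the size of the state-action space by its guesswork. At high accuracy, no algorithm does better in the worst case, up to logarithms.*

***A2:** The hardest family with a given habit function has complexity governed by the guesswork of that function. States on which all tasks agree add nothing, however much their rewards and dynamics vary, provided the restarts cover the optimal policy.*

Some questions remain. Our bounds match in $H$ only for $\epsilon\le H^{-2}$, and we have not optimized the term $H^5/\epsilon$. Theorem 5.1 concerns the hardest family with a given habit function, and families with shared dynamics may be much easier. Finally, guesswork counts states separately, so it does not capture generalization between the states at which a default is wrong.

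## References

Arikan, E. (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*

Azar, M. G., Munos, R., and Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning*.

Galashov, A., et al. (2019). Information asymmetry in KL-regularized RL. *ICLR*.

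Golowich, N. and Moitra, A. (2022). Can Q-learning be improved with advice? *COLT*.

Jia, Z., Li, G., Rakhlin, A., Sekhari, A., and Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Khodak, M., et al. (2023). Meta-learning adversarial bandit algorithms. *NeurIPS*.

Krishnamurthy, A., Li, G., and Sekhari, A. (2025). The role of environment access in agnostic reinforcement learning. *COLT*.

Laroche, R., Trichelair, P., and Tachet des Combes, R. (2019). Safe policy improvement with baseline bootstrapping. *ICML*.

Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.

Li, Gen, Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*

Li, Gene (2026). The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772.

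Massey, J. (1994). Guessing and entropy. *ISIT*.

McCabe, J. (1965). On serial files with relocatable records. *Operations Research*.

Moskovitz, T., Arbel, M., Parker-Holder, J., and Pacchiano, A. (2022). Towards an understanding of default policies in multitask policy optimization. *AISTATS*. arXiv:2111.02994.

Rivest, R. (1976). On self-organizing sequential search heuristics. *Commun. ACM*.

Sekhari, A., Dann, C., Mohri, M., Mansour, Y., and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.

Sharma, A., Benac, L., Parbhoo, S., and Doshi-Velez, F. (2024). Decision-point guided safe policy improvement. arXiv:2410.09361.

Sidford, A., Wang, M., Wu, X., Yang, L., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

Teh, Y. W., et al. (2017). Distral: Robust multitask reinforcement learning. *NeurIPS*.

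Xie, T., Jiang, N., Wang, H., Xiong, C., and Bai, Y. (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.

## A Appendix Overview

Sections B.1–B.5 prove the upper bound, Section B.6 proves the single-task lower bound, and Appendix C proves the multitask results. All norms are supremum norms, and $\langle x,y\rangle=\sum_{z\in\mathcal Z}x(z)y(z)$. We use two standard inequalities.

- *Hoeffding.* The mean of $m$ i.i.d. variables in $[-B,B]$ is within $B\sqrt{2L/m}$ of its expectation, except with probability $2e^{-L}$.
- *Bernstein* (Boucheron et al., 2013, Corollary 2.11). If the $X_i$ are independent and $\sum_i\mathbb E|X_i|^k\le\frac{k!}2v\kappa^{k-2}$ for all integers $k\ge2$, then
$$\Pr\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(v+\kappa t)}\Big).$$

## B Single-task results

### B.1 Counts and coverage

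Let $p(s,a)=\mu(s)\nu(a|s)$. Let $g_z(z')$ be the expected number of uses of $z'$ by a stopped trajectory that begins with $z$ and then takes default actions. The expected number of uses of $z'$ in a sampled trajectory is
$$\lambda(z')=\sum_zp(z)g_z(z')\ge p(z').$$
Note that $|\mathcal Z|\le n$. Also, $w(s,a)\le w(s,a_0)$, so every pair in $\mathcal Z$ has its state in $\mathcal K$.

Call the pilot *good* if every pair with $np(z)\ge2N$ lies in $\mathcal Z$, and every $z\in\mathcal Z$ satisfies
$$\tfrac12np(z)\le w(z)\le\tfrac32np(z),\qquad m(z)\ge\tfrac18n\lambda(z).$$

**Lemma B.1.** *Except with probability $(4T+5)ne^{-L}$, the pilot is good and every other batch uses each $z\in\mathcal Z$ at least $m(z)$ times.*

*Proof.* Let $X$ count the uses of a pair $z$ in one trajectory. Given $X\ge1$, the Markov property makes $X$ geometric with some mean $\ell\le H$. Such a geometric variable has $k$th rising factorial moment $k!\ell^k$, so $\mathbb EX^k\le k!H^{k-1}\lambda(z)$. Apply Bernstein's inequality with $v=2Hn\lambda(z)$ and $\kappa=H$. A batch count lies in $[\frac12n\lambda(z),\frac32n\lambda(z)]$ except with probability $2\exp(-n\lambda(z)/(20H))$.

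This probability is at most $2e^{-L}$ when $np(z)\ge N/2$. There are at most $n$ such pairs, and we require the bound for each of them in all $2T+1$ batches.

Similarly, for each of the at most $n$ states with $n\mu(s)\ge N/8$, we have $c(s)\in[\frac12n\mu(s),\frac32n\mu(s)]$ except with probability $2e^{-L}$. For any other state, the Chernoff bound gives
$$\Pr(c(s)\ge N)\le(en\mu(s)/N)^N\le n\mu(s)(e/8)^{N-1}.$$
These probabilities sum to at most $ne^{-L}$.

Suppose none of these failures occurs. A pair with $np(z)\ge2N$ then has $w(z)\ge N$. If $z=(s,a)\in\mathcal Z$, then $c(s)\ge N$, so $n\mu(s)\ge N/8$ and the bounds on $w(z)$ hold. They imply $np(z)\ge N/2$, and hence
$$\tfrac18n\lambda(z)\le m(z)\le\tfrac38n\lambda(z)+1\le\tfrac12n\lambda(z).$$
Every batch uses $z$ at least $\frac12n\lambda(z)$ times. ∎

From now on, condition on a good pilot. Since $\lambda(z')\ge p(z)g_z(z')$,
$$m(z')\ge\tfrac1{12}\,w(z)\,g_z(z')\qquad(z,z'\in\mathcal Z). \tag{B.1}$$
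In particular $m(z)\ge N/12$. Since $p(s,a_0)=\mu(s)/h$, every nonnegative measure $\rho'\le HD\mu$ satisfies
$$\sum_s\rho'(s)\,g_{(s,a_0)}(z')\le hHD\,\lambda(z')\le\frac{8hHD}{n}\,m(z')\qquad(z'\in\mathcal Z). \tag{B.2}$$
This applies to $\rho$ and to $Hd^\pi_\rho$, because $\rho\le Hd^\pi_\rho\le HD\mu$.

Let $\mathsf P(\cdot|z)$ be the true law of the outcome of $z$. It satisfies $\mathsf P(\mathcal K|z)\le\gamma$.

By the Markov property, each remaining batch can be generated as follows. For every $z\in\mathcal Z$, draw in advance an infinite i.i.d. sequence of trajectory segments from $z$ to its outcome. Consume the next segment whenever $z$ is used.

We analyze the run that reads the first $m(z)$ segments of every sequence, whether or not they are consumed. Its samples are independent across pairs and batches. It agrees with Algorithm 1 on the event of Lemma B.1.

### B.2 Reduction to a perturbed reward

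Put $\varphi_k=f_{k+1}-f_k$ and
$$\zeta_k=q_k-\mathsf Pf_k=\sum_{j<k}(\hat P_j-\mathsf P)\varphi_j .$$
Let $U_k$ be the value function solving
$$U_k(s)=\max_{a:(s,a)\in\mathcal Z}[\mathsf PU_k+\zeta_k-b](s,a),$$
and set $e_k=\|U_k-f_k\|$. The function $U_0$ is determined by the pilot. It takes values in $[0,1]$, because $b\ge0$ and default actions are unpenalized. Thus $e_0\le1$.

**Lemma B.2.** *Except with probability $6Tne^{-L}$, we have $\hat P'_k(\mathcal K|z)\le1-1/(2H)$ for all $k$ and $z$, and*
$$e_k\le(4H)^{-k/2},\qquad\|\varphi_0-U_0\|\le\frac1{4\sqrt H},\qquad\|\varphi_k\|\le2(4H)^{-k/2}.$$

*Proof.* Let $\tau=\sqrt{24L/N}=1/(8H^{3/2})$. In round $k$, apply Hoeffding's inequality at every pair to $\mathbf 1_{\mathcal K}$ and $U_k-f_k$ under $\hat P'_k$, and to $\varphi_k$ under $\hat P_k$. Each function is determined before the corresponding batch is read. Outside the stated probability, every error is at most $\tau$ times the norm of the function.

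Consequently $\hat P'_k(\mathcal K|z)\le\gamma+\tau\le1-1/(2H)$, and the map in step 4 contracts with this modulus. Since $U_k=\max_a[q_k+\mathsf P(U_k-f_k)-b]$, the map moves $U_k$ by at most $\tau e_k$. Hence
$$\|f_{k+1}-U_k\|\le2H\tau e_k=\frac{e_k}{4\sqrt H},\qquad\|\varphi_k\|\le2e_k .$$
Moreover, $\|U_{k+1}-U_k\|\le H\|\zeta_{k+1}-\zeta_k\|\le2H\tau e_k$. Therefore $e_{k+1}\le4H\tau e_k=e_k/(2\sqrt H)$. ∎

To avoid conditioning on this event, we truncate. Let $\tilde\varphi_0=\varphi_0$ if $\|\varphi_0-U_0\|\le1/(4\sqrt H)$. For $k\ge1$, let $\tilde\varphi_k=\varphi_k$ if $\|\varphi_k\|\le2(4H)^{-k/2}$. If the relevant bound fails, or a kernel $\hat P'_j$ with $j\le k$ fails the test in step 3, let $\tilde\varphi_k=0$. Define
$$\zeta=\sum_{k<T}(\hat P_k-\mathsf P)\tilde\varphi_k .$$
On the event of Lemma B.2, $\zeta=\zeta_T$.

### B.3 Concentration and total variance

Write $\operatorname{Var}_z$ for variance under $\mathsf P(\cdot|z)$, and let $\sigma^2(z)=\operatorname{Var}_z(U_0)+1/H$.

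**Lemma B.3.** *Let $x:\mathcal Z\to[0,\infty)$ and $u>0$ be fixed given the pilot, with $ux\le m$ pointwise. Except with probability $2e^{-L}$,*
$$|\langle x,\zeta\rangle|\le\eta\langle x,\sigma^2\rangle+\frac{2L}{\eta u}.$$

*Proof.* By construction, each $\tilde\varphi_k$ takes values in an interval of length at most 2, and
$$\sum_k\operatorname{Var}_z(\tilde\varphi_k)\le2\operatorname{Var}_z(U_0)+\frac1{8H}+\frac4{3H}\le2\sigma^2(z).$$
Let $\theta=\pm\eta ux/2$, so that $|\theta|\le m/2$. Each sample contributes to $\langle\theta,\zeta\rangle$ a martingale difference of magnitude at most 1. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb E\,e^{\langle\theta,\zeta\rangle}\le\exp\Big(\sum_z\frac{2\theta(z)^2\sigma^2(z)}{m(z)}\Big)\le\exp\Big(\frac{\eta^2u}2\langle x,\sigma^2\rangle\Big).$$
Markov's inequality, applied for each sign, finishes the proof. ∎

Define
$$\beta(z)=\frac{24L}{\eta w(z)},\qquad\beta_0=\frac{32hHDL}{\eta n}.$$
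Thus $b=16\beta$ on deviations. The last term in Lemma B.3 can be taken to be

- $\beta(z)$ when $x\le g_z$, by (B.1);
- $\beta_0$ when $x\le16hHD\,m/n$.

Call a possibly history-dependent strategy *admissible* if it uses pairs in $\mathcal Z$ at states of $\mathcal K$ and default actions elsewhere. Its *flow* $x(z)$ is the expected number of uses of $z\in\mathcal Z$ in a stopped trajectory from $\rho$. Thus $\langle x,1\rangle\le H$.

Let $X_0$ be the first state of $\mathcal K$ visited from $\rho$, including at time zero, or the payoff if there is none. Its law is the same for all admissible strategies. Telescoping along successive outcomes gives, for any bounded $f$ on $\mathcal X$,
$$\sum_{(s,a)\in\mathcal Z}x(s,a)\big[\mathsf Pf(s,a)-f(s)\big]=\mathbb Ef(\text{payoff})-\mathbb Ef(X_0). \tag{B.3}$$

**Lemma B.4.** *Every admissible flow satisfies $\langle x,\sigma^2\rangle\le2+2\langle x,b\rangle$.*

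*Proof.* Let $f=1-U_0$, which takes values in $[0,1]$. The equation for $U_0$ gives $\mathsf Pf(s,a)\ge f(s)-b(s,a)$, and hence $(\mathsf Pf(s,a))^2\ge f(s)^2-2b(s,a)$. Therefore
$$\operatorname{Var}_{(s,a)}(U_0)\le\mathsf P(f^2)(s,a)-f(s)^2+2b(s,a).$$
Sum against $x$, apply (B.3) to $f^2$, and use $\langle x,1/H\rangle\le1$. ∎

### B.4 No strategy can exploit the noise

**Lemma B.5.** *Except with probability $2(n+1)e^{-L}$, all admissible flows $x$ simultaneously satisfy*
$$\langle x,\zeta-b\rangle\le4\eta+\beta_0 .$$

*Proof. Step 1: a stopping rule.* Let $t\in[0,1]^{\mathcal K}$. Start with a pair $z\in\mathcal Z$ and continue with default actions. At each subsequent arrival at a state $s\in\mathcal K$, kill the trajectory with probability $1-t(s)$. The expected usage vector $x^t_z$ satisfies
$$x^t_z=\mathbf 1_z+\sum_{s\in\mathcal K}\mathsf P(s|z)\,t(s)\,x^t_{(s,a_0)},\qquad 0\le x_z^t\le g_z. \tag{B.4}$$
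Since $\mathsf P(\mathcal K|z)\le\gamma<1$, this vector is continuous in $t$. Put $v^t(z)=\langle x^t_z,\sigma^2\rangle$. By Brouwer's theorem, there is a $t$ with
$$t(s)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{\eta\,v^t(s,a_0)}{\beta(s,a_0)}\Big\}\Big\}\qquad\text{for all }s\in\mathcal K.$$
Fix such a $t$, depending only on the task and the pilot, and drop the superscript. Then
$$t(s)<1\ \Rightarrow\ \eta v(s,a_0)>\beta(s,a_0),\qquad t(s)>0\ \Rightarrow\ \eta v(s,a_0)<2\beta(s,a_0). \tag{B.5}$$

*Step 2: a potential.* Let $Y(z)=\langle x_z,\zeta-2\eta\sigma^2\rangle$. Define $\Phi(s)=t(s)Y(s,a_0)$ on $\mathcal K$, and $\Phi=0$ on payoffs. By (B.4),
$$Y=\zeta-2\eta\sigma^2+\mathsf P\Phi. \tag{B.6}$$
Apply Lemma B.3 to each $x_z$. Except with probability $2ne^{-L}$, every $z\in\mathcal Z$ satisfies
$$-3\eta v(z)-\beta(z)\le Y(z)\le-\eta v(z)+\beta(z). \tag{B.7}$$
Also, $\mathbb E\Phi(X_0)=\langle\bar x,\zeta-2\eta\sigma^2\rangle$, where the expectation is over $X_0$ only and
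$$\bar x=\sum_{s\in\mathcal K}\Pr(X_0=s)\,t(s)\,x_{(s,a_0)} .$$
This vector is at most the flow of the policy $a_0$ from $\rho$. By (B.2) and Lemma B.3, except with probability $2e^{-L}$,
$$\mathbb E\Phi(X_0)\le\beta_0. \tag{B.8}$$

*Step 3: a pointwise inequality.* We claim that
$$Y(s,a)\le\Phi(s)+\tfrac12b(s,a)\qquad\text{for all }(s,a)\in\mathcal Z. \tag{B.9}$$
First let $a=a_0$. If $t(s)=1$, equality holds. If $t(s)<1$, then (B.5) and (B.7) give $Y(s,a_0)\le0$, so $Y(s,a_0)\le t(s)Y(s,a_0)=\Phi(s)$.

Now let $a\ne a_0$. If $t(s)=0$, then $\Phi(s)=0$. If $t(s)>0$, then (B.5) and (B.7) give $Y(s,a_0)\ge-7\beta(s,a_0)$. In both cases,
$$\Phi(s)\ge-7\beta(s,a_0)\ge-7\beta(s,a).$$
Since $Y(s,a)\le\beta(s,a)$ and $b(s,a)=16\beta(s,a)$, the claim follows.

*Step 4: summation.* Substitute (B.6) into (B.9) and sum against any admissible flow $x$. By (B.3) and (B.8),
$$\langle x,\ \zeta-2\eta\sigma^2-b/2\rangle\le\mathbb E\Phi(X_0)\le\beta_0 .$$
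Lemma B.4 and $\eta\le1/8$ give $2\eta\langle x,\sigma^2\rangle\le4\eta+\frac12\langle x,b\rangle$, which completes the proof. ∎

### B.5 Proofs of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Write $J$ for expected payoff from $\rho$, so that $J(\pi)=V^\pi(\rho)/H$.

*An admissible comparator.* Let $\pi'$ follow $\pi$ until $\pi$ first prescribes a deviation outside $\mathcal Z$. From that moment on, $\pi'$ takes default actions. This strategy is admissible and is determined by the pilot. Let $x$ be its flow.

Consider a deviation $(s,\pi(s))\notin\mathcal Z$ of rank $R\ge1$. If $R<n$, goodness gives $n\mu(s)/(h(R+1))<2N$, so $\mu(s)\le4hNR/n$. If $R\ge n$, this last bound is trivial. The expected number of visits to $s$ under $\pi$ is at most $HD\mu(s)$. Summing over these states bounds the probability that $\pi'$ switches, so
$$J(\pi)-J(\pi')\le\frac{4hNHDG}{n}. \tag{B.10}$$

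A deviation $(s,\pi(s))\in\mathcal Z$ of rank $R$ has $w\ge n\mu(s)/(4hR)$ and flow at most $HD\mu(s)$. Hence
$$\langle x,b\rangle\le\frac{1536\,hLHDG}{\eta n}. \tag{B.11}$$

*The comparator's noise.* Split $x$ into its default and deviation parts. Before the switch, $(s,a_0)$ is used at most $Hd_\rho^\pi(s)$ times in expectation. The probability of switching at $s$ is also at most $Hd^\pi_\rho(s)$. Applying (B.2) to each of these two contributions shows that the default part is at most $16hHD\,m/n$.

Apply Lemma B.3 to the default part, and also to $\mathbf 1_z\le g_z$ for each $z\in\mathcal Z$. Except with probability $2(n+1)e^{-L}$,
$$\langle x,\zeta\rangle\ge-\eta\langle x,\sigma^2\rangle-\beta_0-\tfrac1{16}\langle x,b\rangle\ge-2\eta-\beta_0-\langle x,b\rangle, \tag{B.12}$$
where the second inequality uses Lemma B.4.

*Comparison.* On the event of Lemma B.2, $q_T$ is within $e_T$ of $\mathsf PU_T+\zeta$. Therefore
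$$[\mathsf PU_T+\zeta-b](s,\hat\pi(s))\ge U_T(s)-2e_T\qquad(s\in\mathcal K),$$
and $2He_T\le2H2^{-T}\le\eta$. For every $(s,a)\in\mathcal Z$, the same bracket is at most $U_T(s)$. Let $\hat x$ be the flow of $\hat\pi$. Applying (B.3) to $U_T$ under both strategies gives
$$J(\hat\pi)+\langle\hat x,\zeta-b\rangle\ \ge\ \mathbb EU_T(X_0)-\eta\ \ge\ J(\pi')+\langle x,\zeta-b\rangle-\eta .$$
Lemma B.5 holds for all admissible flows, including the data-dependent $\hat x$. Together with (B.12), it yields
$$J(\pi')-J(\hat\pi)\le7\eta+2\beta_0+2\langle x,b\rangle .$$
Now use (B.10), (B.11) and $G\ge1$:
$$J(\pi)-J(\hat\pi)\le7\eta+\frac{3136\,hLHDG}{\eta n}+\frac{6144\,hLH^4DG}{n}.$$
For $\eta=\epsilon/(8H)$ and a sufficiently large $C$, each of the last two terms is at most $\eta/2$. Multiplying by $H$ gives $V^\pi(\rho)-V^{\hat\pi}(\rho)\le\epsilon$. The total failure probability is at most $(10T+13)ne^{-L}\le\delta$. ∎

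*Proof of Corollary 4.1.* The optimal action has default probability at least $1-\alpha(s)$, and so does each of the $R$ actions ahead of it. Thus $(R+1)(1-\alpha(s))\le1$, which gives the first claim. The second holds because every rank is at most $|\mathcal A|-1$. ∎

### B.6 Proof of Theorem 4.2

Both of our lower bounds use the following standard averaging argument (Auer et al., 2002).

**Lemma B.6.** *There are $B$ Bernoulli arms. A uniformly random arm $y$ has mean $\frac12+\Delta$, where $0<\Delta\le\frac14$, and the others are fair. A learner makes boundedly many pulls, and at most $n_1$ in expectation when all arms are fair. It outputs a subprobability vector $F$ on the arms. Then*
$$\mathbb EF(y)\le\frac1B+\sqrt{\frac{2\Delta^2n_1}B}.$$

*Proof.* Let $\mathbb P_0$ be the law when all arms are fair, and $\mathbb P_y$ the law when $y$ is biased. One pull of $y$ contributes divergence $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. By the chain rule, the average over $y$ of $\mathrm{KL}(\mathbb P_0,\mathbb P_y)$ is at most $4\Delta^2n_1/B$. The average of $\mathbb E_0F(y)$ is at most $1/B$. Pinsker's and Jensen's inequalities give the result. ∎

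*Construction.* Set
$$\ell=\lfloor\log_2(HD/6)\rfloor,\quad B=2^\ell\ge8,\quad k=\lfloor G/\ell\rfloor,\quad H'=\lceil H\rceil,\quad\Delta=256\epsilon/H .$$
The MDP has three parts.

1. There are $k$ deterministic binary trees of depth $\ell$, and $\rho$ is uniform on their roots. The default action goes left. Tree $i$ has a special leaf $y_i$, chosen independently and uniformly.
2. There is a corridor of $H'$ layers. Each layer has $2W$ states, identified with pairs (label, index) in $\{0,1\}\times[W]$ by an independent, hidden, uniform bijection. From a leaf, either action enters the first layer. The label is 1 with probability $\frac12+\Delta$ from a special leaf and $\frac12$ otherwise. Either action then advances one layer and preserves the label. The index is fresh and uniform at each step.
3. The last layer leads to an absorbing state whose reward equals the label. All other rewards are zero.

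Hiding labels in a large state space in this way follows Sekhari et al. (2021) and Krishnamurthy et al. (2025). Let $\mu$ give mass $1/3$ to each part, spread uniformly within it.

Let $\pi^\star$ move toward the special leaf whenever it is reachable, and take the default action elsewhere. This policy is optimal, and $G(\pi^\star)\le k\ell\le G$. Its visitation probabilities are at most $1/(Hk)$ at tree nodes and $1/(HW)$ at corridor states. The ratios to $\mu$ on the three parts are at most $6B/H$, $6H'/H\le9$ and $6$. Hence $D(\pi^\star)\le D$.

Let $F_i$ be the probability that the returned policy reaches $y_i$ from root $i$, and let $F=\frac1k\sum_iF_i$. Since $\ell+H'+1\le3H$ and $\gamma^H\ge1/4$, the policy's suboptimality is
$$\gamma^{\ell+H'+1}H\Delta(1-F)\ge4\epsilon(1-F).$$
Success therefore requires $F\ge3/4$.

*Reduction to bandits.* Every trajectory is charged at least one transition, so under either budget there are at most $nH$ trajectories. Choose $W$ so large that, with probability at least $19/20$, no index is repeated within a layer.

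Reveal the bijections only as needed. Until an index repeats, the names observed in each layer are drawn uniformly without replacement, independently of the labels. The interaction can thus be coupled, with error at most $1/20$, to one in which names are always generated in this way.

In the latter interaction, the label drawn at a leaf is observed only if the trajectory continues to an absorbing state. This takes more than $H$ transitions. Under either budget, the learner therefore observes at most $n$ leaf labels, and nothing else that depends on the $y_i$.

*Counting.* Let $n_1=8n/k$. At most $k/8$ trees supply more than $n_1$ observed labels. Fix a tree $i$ and the special leaves of all other trees. Stop the learner, with output zero, if it asks for more than $n_1$ labels from tree $i$. Applying Lemma B.6 to this stopped learner and averaging over $i$ gives
$$\mathbb EF\le\frac18+\frac1B+\sqrt{\frac{16\Delta^2n}{kB}}\le\frac38\qquad\text{whenever }n\le\frac{kB}{1024\Delta^2}.$$
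Since $k\ge G/(2\ell)$ and $B\ge HD/12$, this condition holds for a sufficiently small absolute $c$. By Markov's inequality, the success probability averaged over instances is at most $\frac12+\frac1{20}<\frac23$. ∎

## C Multitask learning

*Proof of Lemma 5.1.* Every random policy with marginals $\xi$ has mean guesswork $\Gamma$, so Markov's inequality gives the first claim. For the second, draw the actions independently across states. Then $\operatorname{Var}G(\pi)\le|\mathcal A|\Gamma\le\Gamma^2$. Cantelli's inequality gives $\Pr(G(\pi)\le\Gamma/2)\le4/5$. ∎

*Proof of Theorem 5.1.* (i) By definition, $G(\pi^\star)\le\Gamma_\delta$ with probability at least $1-\delta$. Apply Theorem 4.1 conditionally on the task.

(ii) *The family.* We write each $\xi(s,\cdot)$ as a mixture of uniform distributions. Put $\xi_{|\mathcal A|}(s)=0$, and define a joint law on pairs of ranks by
$$\Pr(I_s=i,\ J_s=j)=\big(\xi_j(s)-\xi_{j+1}(s)\big)\mathbf 1(i\le j).$$
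Under this law, $\Pr(I_s=i)=\xi_i(s)$. Given $J_s$, the rank $I_s$ is uniform on $\{0,\dots,J_s\}$.

Draw the ranks $(I_s)_s$ from a coupling that attains $\Gamma_\delta$. Then draw each $J_s$ from its conditional law given $I_s$. Since $J_s\ge I_s$, the sum $X=\sum_sJ_s$ satisfies $\Pr(X\ge\Gamma_\delta)>\delta$.

Now discard the $I_s$. Given $(J_s)_s$, draw $\pi^\star(s)$ independently and uniformly from $\{a_0(s),\dots,a_{J_s}(s)\}$. Its marginal law is exactly $\xi(s,\cdot)$.

Add absorbing states $\oplus$ and $\ominus$. The reward is 1 at $\oplus$ and zero everywhere else. From $s\in\mathcal S$, action $a$ leads to $\oplus$ with probability $\frac12+\Delta\mathbf 1(a=\pi^\star(s))$ and to $\ominus$ otherwise, where $\Delta=8\epsilon/H$. Thus $\pi^\star$ is optimal, with any fixed action at the absorbing states.

Let $\rho(s)=J_s/X$, or let $\rho$ be uniform on $\mathcal S$ if $X=0$. Set
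$$\mu=\frac{1}{HD}\,\rho+\Big(1-\frac1{HD}\Big)\mathrm{Unif}\{\oplus,\ominus\}.$$
The ratio $d_\rho^{\pi^\star}/\mu$ equals $D$ on the support of $\rho$ and is at most 4 at the absorbing states. Hence $D(\pi^\star)\le D$.

*The bound.* Reveal $(J_s)_s$ to the learner, and condition on a value with $X\ge\Gamma_\delta$. Let $n$ be the learner's budget. A state $s\in\mathcal S$ is visited only at restarts, so its expected number of visits is at most $nJ_s/(HDX)$, whatever the transition probabilities are.

For a state with $J_s\ge1$, fix the optimal actions elsewhere and apply Lemma B.6 with $B=J_s+1$:
$$\mathbb E\,\hat\pi(\pi^\star(s)|s)\le\frac12+\sqrt{\frac{2\Delta^2n}{HDX}}\le\frac58\qquad\text{for }n\le\frac{H^3D\,\Gamma_\delta}{8192\,\epsilon^2}.$$
Let $F=\sum_s\rho(s)\hat\pi(\pi^\star(s)|s)$. The suboptimality of $\hat\pi$ is $\gamma H\Delta(1-F)\ge4\epsilon(1-F)$, so success requires $F\ge3/4$. By Markov's inequality, this has conditional probability at most $5/6$. The overall failure probability is therefore at least $\delta/6$. ∎

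*Proof of Lemma 5.2.* Fix a state, and write $\xi_a$ for $\xi(s,a)$. Suppose the fresh task's optimal action is $a$. If $a$ has appeared before, another action $a'$ precedes it exactly when $a'$ appeared more recently. This event has probability at most $\xi_{a'}/(\xi_a+\xi_{a'})$. If $a$ has never appeared, its rank is at most $|\mathcal A|-1$. The expected rank is therefore at most
$$\sum_{\{a,a'\}}\frac{2\xi_a\xi_{a'}}{\xi_a+\xi_{a'}}+(|\mathcal A|-1)\sum_a\xi_a(1-\xi_a)^K .$$
Each term of the first sum is at most $2\min\{\xi_a,\xi_{a'}\}$, so its total over all states is at most $2\Gamma$.

Each nonzero term of the second sum is at most $1/K$. That sum is also at most
$$1-\sum_a\xi_a^2\le2\big(1-\max_a\xi_a\big)\le2\sum_jj\,\xi_j(s).$$
Summing either bound over states proves the lemma. ∎
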